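# Fixed-to-Variable Length Resolution Coding with Hidden Codeword Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A table that maps $m$ fair bits to a word is used repeatedly to imitate a discrete memoryless source. The number of input bits lost per codeword is studied when the informational divergence of the output stream may be at most $\delta$ per codeword. For almost every target, prefix-free codebooks are shown to lose $\Omega(\log(1/\delta))$ bits. A codebook without the prefix property is constructed by quantizing a heavy-tailed mixture of Tunstall codes. For every target and every $m\ge C\delta^{-1}\log(1/\delta)$, it loses at most $\frac32\log\log(1/\delta)+C$ bits, where $C$ depends only on the target. For such $m$, this order is optimal among tables whose expected divergence stays at most $\delta$ when the codeword probabilities are randomly perturbed by half a quantization step.

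## I. Introduction

A fixed-to-variable length resolution code turns each block of $m$ fair bits into a word, and the concatenated words should resemble the output of a *Discrete Memoryless Source* (DMS) $P_Y$. The code of Böcherer and Amjad [1] is many-to-one, since nobody has to decode it. Its words are nevertheless the leaves of a tree, so anybody can tell where each word ends. This leads to our question.

> How many random bits does it cost that the codeword boundaries can be read from the output?

We call the entropy of the input that is missing from the output, counted per codeword, the *loss*. The minimum rate for approximating a DMS is its entropy [1], [2], and the loss describes how fast this rate is approached. The code in [1] combines a Tunstall codebook of size $2^{m-q}$ with $2^m$-type quantization. Its loss is $q+O(1)$ and its divergence is $O(2^{-q})$. The quantization bound of Böcherer and Geiger [3, Prop. 4] improves the divergence to $O(4^{-q})$. Divergence $\delta$ is thus achievable with loss $\frac12\log(1/\delta)+O(1)$. We know of no smaller published bound for general targets.

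With variable length input, exact generation loses less than two bits per codeword [4]. Samplers that keep a state between outputs are studied in [5]. Our encoders have fixed length input and no state. In this setting, Kozen and Soloviev [6, Sec. 4.1] generate *uniform* targets exactly and with bounded loss, using words that are prefixes of each other. Exact generation is impossible for irrational targets, see Sec. VI.

In this work, we show that for almost every target and long enough input blocks, visible boundaries account for the entire leading term of the loss. Sec. II defines divergence and loss for arbitrary codebooks. Sec. III gives a logarithmic converse for visible boundaries and a doubly logarithmic converse for codes that tolerate small perturbations. We construct our code in Sec. IV and analyze it in Sec. V. Sec. VI treats rational targets and states what remains open.

The analysis views the possible parsings of the output as a directed polymer, with the quantization errors as its environment. The second moment method for polymers is classical [7], and polymers with Cauchy steps are studied by Wei [8]. Arias-Castro *et al.* [9] hide a signal along an unpredictable path. We also use Khas'minskii's moment argument [10] and pipage rounding [11].

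## II. Resolution Coding without the Prefix Condition

### A. Target Distribution

The target $P_Y$ is a distribution with positive probabilities on an alphabet $\mathcal Y$ of size $D\ge2$. We write $\log$ for $\log_2$. The letters $C,c$ denote positive constants that depend only on $P_Y$ and may change from line to line. "Almost every" refers to Lebesgue measure on the simplex. A distribution is *$b$-type* if its probabilities are multiples of $1/b$.

For a word $x$ of length $\ell(x)$, let $P_Y(x)$ be the product of the probabilities of its letters. Define
$$\imath(x):=-\log P_Y(x),\qquad s_0:=\min_{a\in\mathcal Y}\imath(a),\qquad s:=\max_{a\in\mathcal Y}\imath(a).$$
The *level* of $x$ is $\Lambda(x):=\lfloor\imath(x)/s_0\rfloor$. Appending a letter strictly increases the level. Hence the words of one level form a prefix-free set, and their target probabilities sum to at most one.

### B. Encoder and Output Stream

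Let $X$ be a random word with finitely many values and with $\bar\ell:=\mathbb E[\ell(X)]>0$. Independent copies of $X$ form the *stream* $\tilde Y=X_1X_2\cdots$. Its divergence and entropy per word are
$$\Delta(X):=\bar\ell\lim_{n\to\infty}\frac{\mathbb D(P_{\tilde Y^n}\Vert P_Y^n)}{n},\qquad h(X):=\lim_{k\to\infty}\frac{\mathbb H(X_1\cdots X_k)}{k}.$$
Here $X_1\cdots X_k$ is a single string without separators.

An *encoder* is any map $f\colon\{0,1\}^m\to\mathcal Y^*$ whose values, the *codewords*, are not all empty. We let $X=f(U)$ with $U$ uniform, and $M(x):=|f^{-1}(x)|$. The divergence, resolution rate and loss of $f$ are
$$\Delta:=\Delta(X),\qquad R:=m/\bar\ell,\qquad W:=m-h(X).$$

To express tolerance to errors of the size of a rounding error, draw independent uniform $\chi(x)\in\{-\frac12,\frac12\}$, one for each codeword. Given $\chi$, let $X^\chi$ have the distribution $(M(x)+\chi(x))/(2^mS)$. The normalizing factor $S$ satisfies
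$$\tfrac12\le S\le\tfrac32,\qquad \mathbb E|S-1|\le2^{-m/2}.\tag{1}$$
The *perturbed divergence* $\Delta_{\mathrm p}$ is the average of $\Delta(X^\chi)$ over $\chi$.

Secs. III to V together prove the following.

**Proposition 1.** *Let $0<\delta\le1/4$. The terms $o(1)$ below vanish as $\delta\to0$, uniformly in $m$ and $f$.*

1. *For every target and every $m\ge C\delta^{-1}\log(1/\delta)$, some encoder has $\Delta\le\delta$, $\Delta_{\mathrm p}\le\delta$ and*
$$W\le\tfrac32\log\log(1/\delta)+C.$$
2. *For almost every target, each encoder with a prefix-free codebook and $\Delta\le\delta$ has*
$$W\ge\Bigl(\frac{D-1}{2D}-o(1)\Bigr)\log(1/\delta).$$
3. *For every target, each encoder with $m\ge1/\delta$, $\Delta\le\delta$ and $\Delta_{\mathrm p}\le\delta$ has*
$$W\ge\bigl(\tfrac12-o(1)\bigr)\log\log(1/\delta).$$

### C. Relation to the Definitions in [1]

Define
$$K(X):=\mathbb E\log\frac{P_X(X)}{P_Y(X)}=\mathbb E[\imath(X)]-\mathbb H(X).$$

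**Proposition 2.** *The limits defining $\Delta(X)$ and $h(X)$ exist, and*
$$\Delta(X)=\mathbb E[\imath(X)]-h(X),\qquad K(X)\le\Delta(X)\le K(X)+\mathbb H(\Lambda(X)).\tag{2}$$

*Proof.* By subadditivity, $h(X)$ exists and is at most $\mathbb H(X)$. For $k=\lceil n/\bar\ell\rceil$, one of the strings $\tilde Y^n$ and $X_1\cdots X_k$ extends the other by $O(\sqrt k)$ letters on average. Their entropies and their mean self-informations therefore differ by $O(\sqrt k)$, which gives the identity. The string $X_1\cdots X_k$ and the levels $\Lambda(X_1),\dots,\Lambda(X_k)$ determine the $k$ words. Hence $h(X)\ge\mathbb H(X)-\mathbb H(\Lambda(X))$. ∎

For a prefix-free codebook, $h(X)=\mathbb H(X)$. Then $\Delta=K(X)$ is exactly the un-normalized divergence $\mathbb D(P_X\Vert P_Y^{\mathcal X})$ of [1], and $W/\bar\ell$ is the gap between the resolution rate and the entropy rate defined there.

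**Remark 1.** The quantity $\Delta$ also controls finite windows. Start the stream at a uniformly chosen one of the $2^m\bar\ell$ letter positions of the table. The stream is then stationary, so its entropy per letter in any window is at least its entropy rate. Thus every window of length $n$ has un-normalized divergence at most $n\Delta/\bar\ell$. In particular, the distribution $\hat Q$ of the letters in the table satisfies
$$\bar\ell\,\mathbb D(\hat Q\Vert P_Y)\le\Delta.\tag{3}$$

**Remark 2.** Let $\Delta\le1$. By (2), $\bar\ell\le(m+1)/s_0$. Since $\mathbb E[\imath(X)]=\bar\ell\sum_a\hat Q(a)\imath(a)$, Pinsker's inequality together with (2) and (3) relates loss and rate by
$$\bigl|(R-\mathbb H(P_Y))\bar\ell-W\bigr|\le C\sqrt{m\Delta}.\tag{4}$$

## III. Converse

### A. Visible Boundaries

Let $n(v)$ be the number of inputs whose codeword begins with $v$, and let $n^+(v):=\sum_an(va)$. An observer who is told the boundaries, and who knows that the current word continues after $v$, sees the next letter with distribution $Q_v(a):=n(va)/n^+(v)$. This observer's divergence per codeword is
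$$\Delta_{\mathrm v}:=\mathbb E\Bigl[\sum_{v\text{ proper prefix of }X}\mathbb D(Q_v\Vert P_Y)\Bigr]=\mathbb E\log\frac{Q(X)}{P_Y(X)},\tag{5}$$
where $Q(x)$ is the product of the probabilities $Q_v(a)$ along $x$. Since $n^+\le n$, we have $Q(x)\ge2^{-m}n(x)$. For a prefix-free codebook, $Q(X)=P_X(X)$ and $\Delta_{\mathrm v}=\Delta$.

**Proposition 3.** *Suppose that, for some $\beta\ge1$ and $c_\beta>0$,*
$$\mathbb D(Q\Vert P_Y)\ge c_\beta b^{-\beta}\quad\text{for all }b\text{ and all }b\text{-type }Q.\tag{6}$$
*Then every encoder with $\Delta_{\mathrm v}\le\delta\le1$ has $W\ge\beta^{-1}\log(1/\delta)-C$. Here the constants may also depend on $\beta$ and $c_\beta$.*

*Proof.* Let $x=va$ be a nonempty codeword. If $Q_v(a)\ge P_Y(a)/2$, then $n^+(v)\le2^{s+1}n(x)$, and (6) gives $\mathbb D(Q_v\Vert P_Y)\ge c\,n(x)^{-\beta}$. Otherwise, the same bound follows from Pinsker's inequality.

For the empty word $\varnothing$, the root term of (5) gives
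$$\Delta_{\mathrm v}\ge c_\beta2^{-m}n^+(\varnothing)^{1-\beta}\ge c_\beta n(\varnothing)^{-\beta}.$$
Together, these bounds give $\mathbb E[n(X)^{-\beta}]\le C\delta$. Therefore
$$W\overset{(a)}{\ge}m-\mathbb E[\imath(X)]\overset{(b)}{\ge}\mathbb E[\log n(X)]-\Delta_{\mathrm v}\overset{(c)}{\ge}\frac1\beta\log\frac1\delta-C,$$
where (a) uses (2), (b) uses (5) and $Q(x)\ge2^{-m}n(x)$, and (c) is Jensen's inequality. ∎

The targets within distance $b^{-\beta/2}$ of a $b$-type distribution have measure $O(b^{(D-1)(1-\beta/2)})$. This is summable for $\beta>2D/(D-1)$. By the Borel–Cantelli lemma and Pinsker's inequality, almost every target satisfies (6) for all such $\beta$. This proves statement 2 of Prop. 1.

### B. Encoders That Tolerate Perturbations

**Proposition 4.** *Let $w\ge1$ and $N:=\lceil\exp(C_*w^74^w)\rceil$, where $C_*$ is a sufficiently large constant. Every encoder with $m\ge4N$, $\Delta\le1$ and $W\le w$ has $\Delta_{\mathrm p}\ge1/N$.*

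*Proof.* We show that $N$ perturbed codewords reveal more information about $\chi$ than is needed to describe where they end. We use the standard bound $\mathbb H(I)\le\log(1+\mathbb E|I-t|)+C$ for integer-valued $I$ and real $t$.

*1) One level holds many codewords.* Let $\mu:=\mathbb E|m-\imath(X)|$. We have
$$m-\imath(x)=\log M(x)+\log\frac{P_Y(x)}{P_X(x)},\qquad \mathbb E[\log M(X)]=m-\mathbb H(X)\le w.$$
Given a level of probability $p$, the mean of $P_Y(X)/P_X(X)$ is at most $1/p$. By Jensen's inequality, the mean of $\log(1+P_Y(X)/P_X(X))$ is at most $\mathbb H(\Lambda(X))+1$. Moreover, $\mathbb E[m-\imath(X)]=W-\Delta\ge-1$. Thus $\mu\le2w+2\log(1+\mu)+C$, and so $\mu\le Cw$.

By Markov's inequality, with probability at least $1/(2w+2)$ we have both $M(X)\le2^{w+1}$ and $|m-\imath(X)|\le(2w+2)\mu$. The second condition allows at most $Cw^2$ levels. Hence the set $\mathcal B$ of codewords of some level satisfies
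$$\gamma:=2^{-m}|\mathcal B|\ge c\,2^{-w}w^{-3}.\tag{7}$$

*2) The boundaries spread slowly.* For the unperturbed words, define
$$\rho(i):=\sum_{k=0}^{N-1}\Pr\{\Lambda(X_1\cdots X_k)=i\},\qquad G:=\sum_i\rho(i)^2.$$
Let $\varphi$ be the characteristic function of $\imath(X)$ and let $\psi:=1-|\varphi|^2$. If $I,I'$ are independent copies of $\imath(X_1\cdots X_k)$ and $p_i:=\Pr\{\lfloor I/s_0\rfloor=i\}$, then
$$\int_{\mathbb R}|\varphi(\theta)|^{2k}e^{-\theta^2/2}d\theta=\sqrt{2\pi}\,\mathbb E\,e^{-(I-I')^2/2}\le C\sum_ip_i^2,$$
because $2p_ip_j\le p_i^2+p_j^2$. We sum over $k$ and use $\sum_{k<N}(1-\psi)^k\ge1/(\psi+1/N)$. This gives $\int_0^1d\theta/(\psi+1/N)\le CG$. Furthermore,
$$\int_0^\infty\psi(\theta)\theta^{-2}d\theta=\frac\pi2\,\mathbb E|\imath(X_1)-\imath(X_2)|\le\pi\mu.$$
The Cauchy–Schwarz inequality now yields
$$\ln^2N\le\int_{1/N}^1\frac{d\theta}{\psi+1/N}\int_{1/N}^1\frac{\psi+1/N}{\theta^2}\,d\theta\le CwG.\tag{8}$$

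*3) The output reveals the perturbation.* Let $V$ be the concatenation of $N$ words that, given $\chi$, are independent copies of $X^\chi$. For a string $v$ and $x\in\mathcal B$, let $\rho_v(x)$ be the largest value of $\rho(\Lambda(v'))$ such that $v'x$ is a prefix of $v$. Set $\rho_v(x):=0$ if there is no such $v'$ or if $x\notin\mathcal B$.

Each level belongs to at most one prefix $v'$, and at most one word of $\mathcal B$ follows $v'$. Hence $\sum_x\rho_v(x)^2\le G$ and $\sum_x\rho_v(x)\le N$. For $\Gamma(v,\chi):=\sum_x\rho_v(x)\chi(x)$, we get
$$\begin{aligned}
\mathbb E[S^N\Gamma(V,\chi)]&=\mathbb E\Bigl[\Gamma(X_1\cdots X_N,\chi)\prod_{k=1}^N\Bigl(1+\frac{\chi(X_k)}{M(X_k)}\Bigr)\Bigr]\\
&\overset{(a)}{\ge}\frac14\sum_{k=1}^N\mathbb E\Bigl[\rho(\Lambda(X_1\cdots X_{k-1}))\frac{1\{X_k\in\mathcal B\}}{M(X_k)}\Bigr]=\frac{\gamma G}{4}.
\end{aligned}$$
Here the $X_k$ are independent of $\chi$. In (a), we expanded the product and kept its linear terms, which is allowed since all mixed moments of $\chi$ are non-negative.

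By (1), removing the factor $S^N$ changes the left-hand side by at most $N^2(3/2)^N2^{-m/2}\le1$. For fixed $v$, Hoeffding's lemma gives $\ln\mathbb E\,e^{\gamma\Gamma(v,\chi)}\le\gamma^2G/8$. The Donsker–Varadhan inequality then bounds the mutual information by
$$\mathbb I(V;\chi)\ln2\ge\gamma(\gamma G/4-1)-\gamma^2G/8\ge\gamma^2G/8-1.\tag{9}$$

*4) Conclusion.* Given $\chi$, the words $V$ and $X^\chi$ generate the same stream. We have
$$\begin{aligned}
N\Delta_{\mathrm p}&\overset{(a)}{\ge}\mathbb E[\imath(V)]-\mathbb H(V|\chi)=\mathbb I(V;\chi)+K(V)\\
&\overset{(b)}{\ge}\mathbb I(V;\chi)-\mathbb H(\Lambda(V))\\
&\overset{(c)}{\ge}c\,4^{-w}w^{-7}\ln^2N-\log(Nw)-C.
\end{aligned}$$
Step (a) is (2) applied given $\chi$. Step (b) is (2) applied to the unconditional distribution of $V$, with $\Delta(V)\ge0$. Step (c) uses (7)–(9) and $\mathbb E|\imath(V)-Nm|\le3N\mu$, which holds because the perturbation multiplies no probability by more than $3$. For large $C_*$, the last line is at least $1$. ∎

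Under the assumptions of statement 3 of Prop. 1, take $w=\max\{W,1\}$. Either $4N>m\ge1/\delta$, or Prop. 4 gives $N\ge1/\delta$. In both cases $w^74^w\ge c\log(1/\delta)$ for small $\delta$, and the statement follows.

## IV. A Resolution Code with Hidden Boundaries

Fix an integer $L\ge8$ and set
$$\kappa:=1/\ln L,\qquad q:=\tfrac32\log\ln L+C_0,\qquad\lambda:=m-q.$$
The constant $C_0\ge s+3$ is chosen in Sec. V-C. We assume $m\ge C_1L$, with $C_1$ chosen sufficiently large after $C_0$. In particular, $\lambda\ge(s+2)L$ and $\lambda-L\ge m/2$.

First, for $0\le j<L$, let $\mathcal X_j$ consist of the words $x$ that satisfy $\imath(x)\ge\lambda-j$ while none of their proper prefixes does. This is a complete codebook, namely Khodak's form of a Tunstall codebook [12]. Its words satisfy
$$\lambda-j\le\imath(x)<\lambda-j+s.\tag{10}$$

Second, let $J$ have density $\kappa u^{-2}$ on $[1,L]$, and put its remaining mass at $0$. Then $\mathbb E[J]=1$. The *label* $\lfloor J\rfloor$ has a distribution $\phi$ with $\phi(0)\ge\frac12$ and $\phi(j)=\kappa/(j(j+1))$ for $1\le j<L$.

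An *entry* is a pair $e=(j,x)$ with $x\in\mathcal X_j$. Its ideal multiplicity is $\bar M(e):=2^m\phi(j)P_Y(x)$. These numbers sum to $2^m$, and by (10),
$$\bar M(e)\ge2^{q+j-s}\phi(j)\ge2^{q-s}\kappa/2\ge4.\tag{11}$$

Third, we round each $\bar M(e)$ up or down to an integer $M(e)$ such that the sum remains $2^m$. The directions are chosen in Sec. V-C. The encoder assigns $M(e)$ inputs to the entry $e=(j,x)$ and outputs $x$ for each of them. The label is not output.

### A. Discussion of the Construction

- Without rounding, the stream would be distributed exactly as the DMS, since each label selects a complete codebook. All divergence comes from rounding.
- The label $j$ loses about $j$ additional bits and shifts all later boundaries. An observer must average over the possible parsings. Different parsings use different entries, so their rounding errors tend to cancel.
- The density $\kappa u^{-2}$ spreads a budget of one bit evenly over all scales from $1$ to $L$. We will show that two parsings then share only $O(\ln^3L)$ boundaries on average, out of a number of order $L$.

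## V. Achievability

**Proposition 5.** *The rounding in Sec. IV can be chosen such that*
$$\max\{\Delta,\Delta_{\mathrm p}\}\le\frac{C\log L}{L},\qquad W\le q+C,\qquad(R-\mathbb H(P_Y))\bar\ell\le q+C.$$

Statement 1 of Prop. 1 follows with $L=\lceil C\delta^{-1}\log(1/\delta)\rceil$. The rest of this section proves Prop. 5.

### A. Informational Divergence

For now, let $M$ be any real weights with $0\le M\le2\bar M$ and sum $2^m$. Draw entries $(j_i,x_i)$ independently with probabilities $2^{-m}M(e)$, and let $X$ be the word of one such entry. Let $\nu$ be the first $k$ with $\sum_{i\le k}(j_i+1)\ge L$. Then $\nu\le L$ and $\sum_{i\le\nu}j_i<2L$. By (10),
$$-2L<\imath(x_1\cdots x_k)-k\lambda<sL\qquad\text{for }0\le k\le\nu.\tag{12}$$

The word $X^*:=x_1\cdots x_\nu$ generates the same stream as $X$. The mean label is at most $2$, so Wald's identity gives $\mathbb E[\nu]\ge L/3$ and $\Delta(X^*)=\mathbb E[\nu]\Delta(X)$. By (12), $\Lambda(X^*)$ takes at most $CL^2$ values. Hence (2) gives
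$$\Delta(X)\le\frac3L\bigl(K(X^*)+C\log L\bigr).\tag{13}$$

To bound $K(X^*)$, let $Y$ be an infinite output of the DMS, and let $J_1,J_2,\dots$ be independent copies of $J$, independent of $Y$. Parse $Y$ by taking the $k$th word from $\mathcal X_{\lfloor J_k\rfloor}$. This gives entries $e_k$ and boundaries $0=T_0<T_1<\cdots$. Define $\nu$ from the labels as above. A second, independent sequence $J'_k$ gives a parsing $e'_k,T'_k,\nu'$ of the *same* $Y$. With $\omega:=M/\bar M$, define
$$\Psi(M):=\mathbb E\Bigl[\prod_{k\le\nu}\omega(e_k)\prod_{k\le\nu'}\omega(e'_k)\Bigr].$$
This is a polynomial in $M$ of degree at most $2L$ with non-negative coefficients.

Given $Y$, the first parsing begins with prescribed entries $(j_1,x_1),\dots,(j_k,x_k)$ with probability $\prod_i\phi(j_i)$ if $x_1\cdots x_k$ is a prefix of $Y$, and with probability zero otherwise. The weights $M$ give these entries the probability $P_Y(x_1\cdots x_k)\prod_i\phi(j_i)\omega(j_i,x_i)$. Therefore
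$$\mathbb E\Bigl[\prod_{k\le\nu}\omega(e_k)\Bigm|Y\Bigr]=\sum_{v\text{ prefix of }Y}\frac{P_{X^*}(v)}{P_Y(v)}.$$
The mean square of this sum is $\Psi(M)$. Dropping the cross terms gives $\Psi(M)\ge\sum_vP_{X^*}(v)^2/P_Y(v)$. By Jensen's inequality, $K(X^*)\le\log\Psi(M)$, and (13) becomes
$$\Delta(X)\le\frac3L\bigl(\log\Psi(M)+C\log L\bigr).\tag{14}$$

### B. Common Boundaries of Two Parsings

Both parsings satisfy (12), and $\lambda\ge(s+2)L$. Hence
$$T_k>T'_{k'}\quad\text{whenever }k'<k\le\nu\text{ and }k'\le\nu',\tag{15}$$
and likewise with the parsings exchanged. Let $\tau:=\min\{\nu,\nu'\}$. Let $\mathcal G_k$ be the $\sigma$-field generated by $J_i,J'_i$ for $i\le k$ and by the letters of $Y$ up to position $\max\{T_k,T'_k\}$.

**Proposition 6.** *There is a constant $C_2$, depending only on $s$, such that for all $i\ge0$,*
$$\mathbb E\bigl[\,\#\{k:i\le k<\tau,\ T_k=T'_k\}\bigm|\mathcal G_i\bigr]\le C_2\ln^3L.$$

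*Proof.* *1) A martingale.* By (10), the $k$th word of the first parsing has self-information $\lambda-J_k+\eta_k$ with $0\le\eta_k<s+1$. Define $\eta'_k$ in the same way, and let $\xi_k:=J_k-J'_k$ and $\epsilon_k:=\eta'_k-\eta_k$. Then
$$\imath(Y^{T'_k})-\imath(Y^{T_k})=\sum_{i\le k}(\xi_i+\epsilon_i).$$
The terms $\epsilon_i$ depend on the common string $Y$ and may cause a drift. We remove it by defining
$$Z_k:=\sum_{i\le k}(\xi_i+\epsilon_i)+\mathbb E[\epsilon_{k+1}|\mathcal G_k].$$
Then $Z_{k+1}-Z_k=\xi_{k+1}+\zeta_{k+1}$, where
$$|\zeta_{k+1}|\le B:=3(s+1),\qquad\mathbb E[\zeta_{k+1}|\mathcal G_k]=\mathbb E[\epsilon_{k+2}|\mathcal G_k].$$

On the event $\{k<\tau\}$, we have $T_{k+1}>\max\{T_k,T'_k\}$ by (15). The variable $\eta_{k+2}$ is a function of $J_{k+2}$ and of the letters after the stopping time $T_{k+1}$. On this event, its conditional mean given $\mathcal G_k$ is therefore $\mathbb E[\eta_1]$. The same holds for $\eta'_{k+2}$. Thus $\mathbb E[\zeta_{k+1}|\mathcal G_k]=0$ on $\{k<\tau\}$. Also, $\xi_{k+1}$ is independent of $\mathcal G_k$.

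*2) Effect of the labels.* Let $A\ge2B$, $r(x):=\sqrt{A^2+x^2}$ and $\Phi(x):=\ln r(x)$. Fix $x\in\mathbb R$, and write $r=r(x)$ and $z=A+\mathrm ix$. Then
$$g(u):=\Phi(x+u)+\Phi(x-u)-2\Phi(x)=\ln\Bigl|1+\frac{u^2}{z^2}\Bigr|\le\ln\Bigl(1+\frac{u^2}{r^2}\Bigr).$$
Integration by parts gives
$$\int_0^\infty\frac{g(u)}{u^2}\,du=\operatorname{Re}\int_0^\infty\frac{2\,du}{z^2+u^2}=\operatorname{Re}\frac\pi z=\frac{\pi A}{r^2}.$$

The variable $\xi=J-J'$ is symmetric, and its density on $u>0$ is
$$p(u)=\kappa\,\mathbb E\bigl[(u+J')^{-2}\,1\{1\le u+J'\le L\}\bigr].$$
The deficit $d(u):=\kappa u^{-2}-p(u)$ lies in $[0,\kappa u^{-2}]$. For $1\le u\le L/2$ and $t\ge0$, we have
$$1-\frac{u^2}{(u+t)^2}\,1\{u+t\le L\}\le\frac{2t}{u}.$$
Since $\mathbb E[J']=1$, it follows that $d(u)\le2\kappa u^{-3}$ in this range. Consequently,
$$\int_0^\infty g(u)d(u)\,du\le\frac\kappa{r^2}+\frac{2\kappa\ln L}{r^2}+\kappa\int_{L/2}^\infty\frac{\ln(1+u^2)}{u^2}\,du\le\frac3{r^2}+\frac CL.$$
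We conclude that
$$\mathbb E[\Phi(x+\xi)]-\Phi(x)=\int_0^\infty g(u)p(u)\,du\ge\frac{\pi\kappa A-3}{r^2}-\frac CL.\tag{16}$$

*3) Effect of the bounded term.* Let $\zeta$ have mean zero and satisfy $|\zeta|\le B$. It may depend on $\xi$ arbitrarily. From $\Phi'(x)=\operatorname{Re}(\mathrm i/z)$, we get
$$|\Phi''(x)|\le\frac1{r(x)^2},\qquad|\Phi'(x+\xi)-\Phi'(x)|\le\frac{|\xi|}{r\cdot r(x+\xi)}.$$
Moreover, $r(x+\xi+t)\ge r(x+\xi)/2$ for $|t|\le B$. Taylor's formula and $\mathbb E[\zeta\,\Phi'(x)]=0$ give
$$\mathbb E[\Phi(x+\xi)-\Phi(x+\xi+\zeta)]\le\mathbb E\Bigl[\frac{B|\xi|}{r\cdot r(x+\xi)}+\frac{2B^2}{r(x+\xi)^2}\Bigr]\overset{(a)}{\le}\frac C{r^2}.\tag{17}$$
To see (a), split the expectation at $|\xi|=r/2$. For $|\xi|\le r/2$, use $r(x+\xi)\ge r/2$ and $\mathbb E|\xi|\le2$. For $r/2<|\xi|\le L$, the density bound $\kappa u^{-2}$ limits the contribution to
$$\frac{2B\kappa}{r^2}\int_{-L}^L\frac{du}{r(x+u)}+\frac{8B^2\kappa}{r^2}\int_{\mathbb R}\frac{du}{r(x+u)^2}\le\frac{4B\kappa(1+\ln L)+8\pi B^2\kappa/A}{r^2}\le\frac C{r^2}.$$

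*4) Summation.* Choose $A=C'\ln L$ with $C'$ sufficiently large in terms of $s$. By (16) and (17), on $\{k<\tau\}$,
$$\mathbb E[\Phi(Z_{k+1})|\mathcal G_k]-\Phi(Z_k)\ge r(Z_k)^{-2}-C/L.$$
We have $\tau\le L$ and $\Phi\ge0$. By (12), $|Z_\tau|\le CL$, so $\Phi(Z_\tau)\le C\ln L$. Summing over $k$ gives
$$\mathbb E\Bigl[\sum_{i\le k<\tau}r(Z_k)^{-2}\Bigm|\mathcal G_i\Bigr]\le C\ln L.$$
If $T_k=T'_k$, then $|Z_k|\le s+1\le A$, and the $k$th term is at least $1/(2A^2)$. This proves the proposition. ∎

### C. Quantization

We first drop the constraint on the sum. Let the $M(e)$ be independent, with mean $\bar M(e)$, variance at most $1$, and $0\le M(e)\le2\bar M(e)$. We claim that
$$\mathbb E[\Psi(M)]\le3.\tag{18}$$

By (10), every word has length between $m/(2s)$ and $m/s_0$. Call $Y$ *repetitive* if two of its substrings of length $\lceil m/(2s)\rceil$ are equal and start at different positions among the first $Lm/s_0$. For two fixed positions, equality prescribes each letter of the later substring in terms of earlier letters. It therefore has probability at most $2^{-s_0m/(2s)}$, even if the substrings overlap. For large $C_1$, repetitive $Y$ contribute at most
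$$4^L(Lm/s_0)^2\,2^{-s_0m/(2s)}\le1$$
to (18).

If $Y$ is not repetitive, equal entries start at the same position. By (15), an entry can then occur more than once in the product defining $\Psi$ only as $e_{k+1}=e'_{k+1}$, with $k<\tau$ and $T_k=T'_k$. An entry that occurs once contributes $\mathbb E[\omega]=1$. By (11), an entry with label $j$ that occurs twice contributes
$$\mathbb E[\omega^2]\le1+\sigma_j^2,\qquad\sigma_j^2:=4^{s-q-j}/\phi(j)^2.$$

Let $\alpha_k:=\sigma_j^2$ if $k<\tau$, $T_k=T'_k$ and $\lfloor J_{k+1}\rfloor=\lfloor J'_{k+1}\rfloor=j$. Let $\alpha_k:=0$ otherwise. Then $\alpha_k$ is $\mathcal G_{k+1}$-measurable, and Prop. 6 gives
$$\mathbb E\Bigl[\sum_{k\ge i}\alpha_k\Bigm|\mathcal G_i\Bigr]\le C_2\ln^3L\sum_j\phi(j)^2\sigma_j^2\le2C_24^{s-C_0}\le\frac12,$$
where the last inequality fixes $C_0$. Following [10], we condition successively on the last index and obtain
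$$\mathbb E\sum_{k_1<\dots<k_n}\alpha_{k_1}\cdots\alpha_{k_n}\le2^{-n}.$$
Hence $\mathbb E\prod_k(1+\alpha_k)\le2$, which proves (18).

We now choose the rounding. Attach each perturbation $\chi(x)$ to one fixed entry with word $x$. Let $M(e)$ equal $\lfloor\bar M(e)\rfloor+1$ with probability $t_e$ and $\lfloor\bar M(e)\rfloor$ otherwise, independently for all entries and independently of $\chi$. Define
$$F(t):=\mathbb E[\Psi(M)+\Psi(M+\chi)].$$
This function is multilinear in $t$ with non-negative coefficients. We start with $t_e$ equal to the fractional part of $\bar M(e)$. At this point $\sum_et_e$ is an integer, and (18) applies to both terms, so $F(t)\le6$.

As in [11], take two fractional coordinates and vary them with their sum fixed. Along this segment, $F$ is concave, so at one endpoint $F$ is no larger than before. At that endpoint, one of the two coordinates is $0$ or $1$. We repeat this step, using pairs of entries with equal word length for as long as such pairs exist. The result is a rounding $M$ with sum $2^m$ and
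$$\Psi(M)\le6,\qquad\mathbb E[\Psi(M+\chi)]\le6.$$
For each word length, the total multiplicity differs from its ideal value by less than one.

By (14), $\Delta\le C\log L/L$. For the perturbed code, (11) gives $S\ge7/8$, so the weights $(M+\chi)/S$ lie between $0$ and $2\bar M$. Since $\Psi$ has degree at most $2L$ and non-negative coefficients, (1) and Jensen's inequality give
$$\mathbb E\log\Psi\bigl((M+\chi)/S\bigr)\le\log6+CL\,2^{-m/2}\le C.$$
By (14) again, $\Delta_{\mathrm p}\le C\log L/L$.

### D. Loss and Rate

The mean label is at most $2$. By (2) and (10),
$$W=m-\mathbb E[\imath(X)]+\Delta\le q+2+\Delta.$$

Let $\bar\ell_0$ be the mean length under the ideal multiplicities. Wald's identity for each complete codebook $\mathcal X_j$ gives $\mathbb H(P_Y)\bar\ell_0\ge\lambda-\mathbb E[J]=m-q-1$. The rounding changes the mean length by at most $2^{-m}(m/s_0)^2\le C$. Hence $m-\mathbb H(P_Y)\bar\ell\le q+C$. This completes the proof of Prop. 5. ∎

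**Remark 3.** With $L=\lfloor m/C_1\rfloor$, the code has divergence $O(\log m/m)$ per codeword and rate
$$R\le\mathbb H(P_Y)+O\Bigl(\frac{\log\log m}{m}\Bigr).$$
For almost every target, statement 2 of Prop. 1 and (4) show that prefix-free codes with divergence $O(\log m/m)$ need $R\ge\mathbb H(P_Y)+\Omega(\log m/m)$. This includes every fixed-to-variable length encoder in the sense of [1].

## VI. Example: Rational Targets

### A. Exact Generation

Let $P_Y(0)=1/3$ and $P_Y(1)=2/3$. No prefix-free code has $\Delta=0$, because no nonempty word has a dyadic rational target probability. In contrast, the table with $m=3$ and the eight values
$$\varnothing,\ \varnothing,\ 0,\ 0,\ 1,\ 10,\ 11,\ 11$$
has $Q_\varnothing=Q_1=P_Y$ and generates the DMS exactly. The general rule extends the construction for uniform targets in [6, Sec. 4.1].

**Proposition 7.** *An encoder with $\Delta=0$ exists if and only if all target probabilities are rational. If $P_Y$ is $b$-type and $2^m\ge b$, some encoder generates the DMS exactly with $W\le\log b+C$.*

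*Proof.* If $\Delta=0$, then (3) gives $P_Y=\hat Q$, which is rational.

Conversely, set $n(\varnothing):=2^m$ and $n(va):=bP_Y(a)\lfloor n(v)/b\rfloor$, and map the remaining $n(v)\bmod b$ inputs to $v$. The recursion terminates, and all $Q_v$ equal $P_Y$, so the stream is exact.

Each level $i$ contains at most $2^{(i+1)s_0}$ words, and every multiplicity is less than $b$. Hence $\Pr\{\imath(X)<t\}\le Cb\,2^{t-m}$ for all $t$. Integrating this bound gives $W=m-\mathbb E[\imath(X)]\le\log b+C$. ∎

### B. Discussion

By Prop. 7, the assumption on $\Delta_{\mathrm p}$ in statement 3 of Prop. 1 cannot be dropped for all targets. We do not know whether it can be dropped for almost every target. With the assumption, the optimal order of the loss is $\log\log(1/\delta)$ for $m\ge C\delta^{-1}\log(1/\delta)$, and the coefficient is left between $1/2$ and $3/2$.

Our result is asymptotic. The rounding in Sec. V-C is a finite procedure but not an efficient one, and we claim no gain at the short input lengths considered in [1].
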